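# Network and Panel Quantile Effects with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution regression with two-way fixed effects assumes that covariates and unobserved effects are additive on the scale of a known link function. This paper drops the assumption that the link is known, for outcomes that are continuous on the region of interest. The counterfactual distribution at a threshold is then in general not identified by the binary regression at that threshold. By pooling thresholds, I show that the link, the coefficients, the counterfactual distributions and the quantile effects can all be estimated uniformly at the root-$n$ rate. The covariates can be bounded and discrete. The estimator is a secant iteration on independent subsamples. It has no asymptotic incidental parameter bias when each dimension of the data grows somewhat faster than the square root of the other. It is asymptotically efficient for the counterfactual distributions and delivers simultaneous confidence bands.

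## 1. Introduction

Quantile effects describe how a covariate moves the whole distribution of an outcome. In network and panel data they should be measured holding fixed the unobserved characteristics of senders and receivers, or of individuals and periods. Chernozhukov, Fernández-Val and Weidner (2024), henceforth CFW, do this with a distribution regression (DR) model. In that model the probability that the outcome of the pair $(i,j)$ is at most $y$ equals $\Lambda(x_{ij}^\top\beta(y)+\alpha_i(y)+\gamma_j(y))$. The coefficients and the effects are unknown functions of $y$, but the link $\Lambda$ must be known. Their theory takes it to be logistic.

This choice matters. The link is the scale on which the effects are additive, and it governs the extrapolation to covariate values that a pair did not receive. A linear model with normal errors needs one link and a proportional hazard model needs another. Fitting a semiparametric binary model at each threshold does not solve the problem. Proposition 1 gives two links that generate the same binary data at a threshold, but different counterfactual distributions at that threshold.

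This paper shows that the link need not be known. It has three main results. Under a rank condition, there is an asymptotically linear and correctly centered estimator of the counterfactual distributions, with valid simultaneous bands (Theorem 1). When the effects have some continuous variation, the rank condition holds and every estimand, including the nonparametric link itself, is estimated uniformly at the rate $n^{-1/2}$, where $n$ is the number of pairs (Theorem 2). This is the rate that CFW obtain with a known link. Finally, the estimator attains the local asymptotic minimax bound for the counterfactual distributions (Theorem 3).

Two ideas drive these results. First, the threshold acts as a regressor. As $y$ grows, the index of each pair passes through a long stretch of the link, although at an unknown speed that is specific to the pair. A positive fraction of the sample is therefore informative about each value of the link, and this stays true after the function-valued effects are projected out. Second, the model is linear in the inverse link. Linearizing the inverse link along a tangent leaves a squared estimation error, which is the incidental parameter bias. Linearizing it along a secant through two independent estimates leaves a product of independent errors, which averages out.

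**Literature review.** DR goes back to Foresi and Peracchi (1995) and Chernozhukov, Fernández-Val and Melly (2013). The closest paper is CFW, which uses the logistic link, the bias corrections of Fernández-Val and Weidner (2016), and panel dimensions that grow at the same rate. Miyazato Szini (2026) covers sparse networks with a conditional likelihood that needs the logistic link and does not yield counterfactual distributions. Chiang, Galvao, Wei and Wu (2026) develop two-way fixed effects quantile regression, where additivity is imposed on the known scale of the outcome.

For binary network data with an unknown link, Gao (2020) proves identification. Candelaria (2020) and Qu, Chen, Yan and Chen (2025) estimate coefficients using a special regressor with large support, and Zeleneev (2026) allows nonparametric heterogeneity. None of them treats quantile effects. Horowitz (1996) showed that the transformation and the error distribution of a cross-sectional transformation model are root-$n$ estimable; see also Chiappori, Komunjer and Kristensen (2015). Theorem 2 finds the same phenomenon when every sender and receiver has its own unknown function.

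Removing a quadratic bias with independent nuisance estimates is the idea of double cross-fitting in Newey and Robins (2018). Bonhomme, Jochmans and Weidner (2026) combine sample splitting with higher-order orthogonality in parametric likelihoods. The secant step is a form of this idea that keeps the estimating equations linear in the unknown link. Weighted regression of transformed probabilities goes back to Berkson (1944). The passage from distribution bands to quantile bands is due to Chernozhukov, Fernández-Val, Melly and Wüthrich (2020).

**Plan of the paper.** Section 2 sets out the model. Section 3 constructs the estimator and the bands. Section 4 states the theorems, which are proved in the Appendix. The technical lemmas are proved in the Supplementary Appendix.

**Notation.** A pair is written $e=(i,j)$, and $\mathbb E_n$ is the average over observed pairs. For arrays of scalars or vectors, $\langle z,w\rangle=\mathbb E_n z_e^\top w_e$, $\|z\|_2^2=\langle z,z\rangle$ and $\|z\|_\infty=\max_e|z_e|$. Functions, products and ratios of arrays act entrywise. Divided differences are written $f[a,b]$ and $f[a,b,c]$, with derivatives used when nodes coincide.

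## 2. Model and Parameters of Interest

### 2.1. Distribution Regression Model with Unknown Link

The data are $\{(y_e,x_e):e\in\mathcal D\}$, where $\mathcal D\subseteq\{1,\dots,I\}\times\{1,\dots,J\}$, $n=|\mathcal D|$, and $x_e$ has fixed dimension. Conditional on all covariates and unobserved effects,
$$
p_e(y):=\Pr(y_e\le y)=\Lambda(\pi_e(y)),\qquad \pi_{ij}(y)=x_{ij}^\top\beta(y)+\alpha_i(y)+\gamma_j(y),\tag{1}
$$
for $y\in\mathcal Y=[y_-,y_+]$. The increasing function $\Lambda$ is unknown, as are $\beta$, $\alpha_i$ and $\gamma_j$. The distribution within $(-\infty,y_-]$ and within $(y_+,\infty)$ is unrestricted. This accommodates the zeros and the heavy upper tail of trade data.

Let $h=\Lambda^{-1}$, and let $\mathcal S$ be the linear space of arrays $u_{ij}=x_{ij}^\top b+a_i+d_j$. Write $b(u)$ for the coefficient of $x$. The model says that $h(p(y))\in\mathcal S$ for every $y$. An affine change of the index does not alter (1), so I fix two probabilities $q_0<q_1$ and normalize $h(q_0)=q_0$ and $h(q_1)=q_1$.

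**Remark 1 (Special cases).** Suppose that an unknown increasing transformation of $y_{ij}$ is linear in $x_{ij}$ and two-way effects, with an independent error of unknown distribution. Then (1) holds. Linear, proportional hazard and proportional odds models, with or without censoring at $y_-$, are therefore covered by one specification. ∎

### 2.2. Estimands

Let $x_e^k$, $k\in\{0,1\}$, be the covariates at two levels of a treatment. For $u\in\mathcal S$ put $u_e^k=u_e+(x_e^k-x_e)^\top b(u)$. Let $\mathcal Y_0$ be a compact interval in the interior of $\mathcal Y$. As in CFW, the counterfactual distributions, the quantile functions and the quantile effect are
$$
F_k(y)=\mathbb E_n\,p_e^k(y),\qquad Q_k=F_k^{\leftarrow},\qquad \Delta=Q_1-Q_0 .
$$
Here $p_e^k(y)=\Lambda(\pi_e^k(y))$ and $f^{\leftarrow}(\tau)=\inf\{y\in\mathcal Y_0:f(y)\ge\tau\}\wedge\sup\mathcal Y_0$. None of these objects depends on the normalization.

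**Proposition 1 (One threshold is not enough).** *There are two sequences of models with a binary treatment, both satisfying Assumption 2 below, such that no estimator of $F_1(0)$ that uses the outcomes only through $1\{y_e\le0\}$ is consistent under both.*

One of the two links is logistic. The estimator of CFW is therefore inconsistent under the other.

## 3. Fixed Effects Estimation and Uniform Inference

### 3.1. Pilot Estimator

For a small $\eta>0$ let $m=\lceil n^\eta\rceil$ and $K=\lceil n^{\eta^2}\rceil$. Let $\mathcal G_K$ be the polynomials of degree at most $K$ that vanish at $q_0$ and $q_1$. To estimate $F_k(y_0)$, take $m$ equidistant thresholds from $y_-$ to $y_+$ and move the one nearest to $y_0$ onto $y_0$. Regard $Z_e=(1\{y_e\le y\})_y$, $p_e$ and $\pi_e$ as $m$-vectors on this grid. Counterfactual arrays are evaluated at $y_0$.

Assign the pairs independently and uniformly to four folds $l=0,1,2,3$, and let $R_e^l=4\cdot1\{e\text{ is in fold }l\}$. The pilot uses fold 0. First minimize
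$$
\mathbb E_n R_e^0\,|Z_e-f^{-1}(u_e)|^2\tag{2}
$$
over $u\in\mathcal S^m$ with entries bounded by $m$, and over $f\in\mathrm{id}+\mathcal G_K$ with $1/m\le f'\le m$ on $[0,1]$. Here $f$ is continued outside $[0,1]$ with slope one. Call the minimizing function $\tilde h$. Then refit the index by finding $\tilde\pi\in\mathcal S^m$ with
$$
\langle u,R^0(Z-\tilde h^{-1}(\tilde\pi))\rangle=0\quad\text{for all }u\in\mathcal S^m.\tag{3}
$$
Set $\tilde p=\tilde h^{-1}(\tilde\pi)$ and $\tilde p^k=\tilde h^{-1}(\tilde\pi^k)$.

### 3.2. Incidental Parameter Problem and Secant Steps

Let $\Sigma_e$ be the covariance matrix of $Z_e$, with entries $p_e(y\wedge y')-p_e(y)p_e(y')$. Let $H_e=\operatorname{diag}h'(p_e)$ and $\Omega_e=(H_e\Sigma_eH_e)^{-1}$. For a perturbation $\theta=(g,u)\in\Theta=\mathcal G_K\times\mathcal S^m$ of $(h,\pi)$, define
$$
T\theta=u-g(p),\qquad T^k\theta=u^k(y_0)-g(p^k),\qquad L_{k,y_0}(\theta)=\mathbb E_n\big[T^k\theta/h'(p^k)\big].
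$$
To first order, the perturbation moves $p$ by $T\theta/h'(p)$ and $F_k(y_0)$ by $L_{k,y_0}(\theta)$. A tilde means that $(h,p,p^k)$ is replaced by the pilot.

**Algorithm 1 (Secant DR Estimator).** Start from $p^{(-1)}=p^{(0)}=\tilde p$ and $p^{(-1),k}=p^{(0),k}=\tilde p^k$. For $l=1,2,3$, write $a=p^{(l-1)}$ and $b=p^{(l-2)}$, and do the following.

1. For a function $f$, define $V_lf=f(a)+f[a,b](Z-a)$.
2. Find $h_l\in\mathrm{id}+\mathcal G_K$ and $\pi_l\in\mathcal S^m$ that solve the linear system
$$
\langle\tilde T\theta,\ R^l\tilde\Omega(\pi_l-V_lh_l)\rangle=0\quad\text{for all }\theta\in\Theta.\tag{4}
$$
3. Set $p^{(l)}=a+(\pi_l-h_l(a))/h_l[a,b]$. Define $p^{(l),k}$ by the same formula, using $\pi_l^k$, $p^{(l-1),k}$ and $p^{(l-2),k}$.

Record $\mathbb E_np^{(3),k}$, $b(\pi_3(y_0))$ and $h_3$. Repeat everything, including the pilot, for the four cyclic orderings of the folds. The averages are $\hat F_k(y_0)$, $\hat\beta(y_0)$ and $\hat h$.

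If a step is not well defined, the output may be arbitrary. This happens with vanishing probability.

The reason for using a secant is Newton's interpolation formula. With $\varepsilon=Z-p$, it gives
$$
V_lf=f(p)+f[a,b]\,\varepsilon-f[a,b,p]\,(a-p)(b-p).\tag{5}
$$
If $a=b$, the last term is a square of order $1/I+1/J$, which is not negligible relative to $n^{-1/2}$. At the third step, the leading parts of $a-p$ and $b-p$ are centered and come from different folds.

### 3.3. Uniform Inference

For a linear functional $L$ on $\Theta$, let $\theta_L$ solve $\langle T\theta_L,\Omega T\theta\rangle=L(\theta)$ for all $\theta\in\Theta$. The influence function and its variance are
$$
\varphi_{L,e}=(T\theta_L)_e^\top\Omega_eH_e(Z_e-p_e),\qquad \sigma_L^2=\mathbb E_n\mathrm E\,\varphi_{L,e}^2 .\tag{6}
$$
For $L=L_{k,y}$ write $\varphi_{k,y}$ and $\sigma_k(y)$. To estimate $\varphi_{k,y,e}$, use the ordering in which $e$ belongs to the last fold. Solve $\langle\tilde T\tilde\theta,R^3\tilde\Omega\tilde T\theta\rangle=\tilde L_{k,y}(\theta)$ for all $\theta$, and insert $\tilde\theta$ and the pilot in (6). Call the result $\hat\varphi_{k,y,e}$, and let $\hat\sigma_k(y)=\|\hat\varphi_{k,y}\|_2$.

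Compute these objects, with the same folds, for all $y$ in an equidistant grid $\bar{\mathcal Y}$ of $n$ points of $\mathcal Y_0$. Extend them to $\mathcal Y_0$ using the nearest grid point. For $\hat h$, any one target $y_0$ may be used.

**Algorithm 2 (Multiplier Bootstrap).** Draw independent standard normal $\omega_e$. Let $\hat t$ be the $(1-\nu)$-quantile, given the data, of
$$
\max_{k,\ y\in\bar{\mathcal Y}}\sqrt n\,|\mathbb E_n\omega_e\hat\varphi_{k,y,e}|/\hat\sigma_k(y).
$$
The band for $F_k$ has endpoints $F_k^\pm=\hat F_k\pm\hat t\hat\sigma_k/\sqrt n$. The band for $Q_k$ has endpoints $Q_k^\pm=(F_k^\mp)^{\leftarrow}$. The band for $\Delta$ is $[Q_1^--Q_0^+,\ Q_1^+-Q_0^-]$.

## 4. Asymptotic Theory

Below, $c,C,\delta,\kappa$ are positive constants that do not depend on $n$. Distances between arrays are taken in $\|\cdot\|_2$.

**Assumption 1 (Sampling and Model Conditions).**

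(i) *Sampling:* The $y_e$ are independent given the covariates and the effects. Each row and each column has at most $C$ missing pairs.

(ii) *Model:* Equation (1) holds. The function $h$ does not depend on $n$ and is infinitely differentiable, with $h'>0$, on a compact interval $\mathcal U\subset(0,1)$. This interval has $q_0,q_1$ in its interior. It contains $p_e(y)$ for $y\in\mathcal Y$ and $p_e^k(y)$ for $y\in\mathcal Y_0$.

(iii) *Compactness and smoothness:* $|x_e|\le C$, $|x_e^k|\le C$, $c\le\pi_e'\le C$ and $|\pi_e''|\le C$.

(iv) *Non-collinearity:* $\mathbb E_n(x_{ij}^\top b-a_i-d_j)^2\ge c|b|^2$ for all $b,a,d$.

(v) *Rank:* Write $\|g\|=\sup_{\mathcal U}|g|$. For every degree $K'\le n^\delta$ and every $g\in\mathcal G_{K'}$,
$$
\sup_{y\in\mathcal Y}\operatorname{dist}(g(p(y)),\mathcal S)\ge c\,(K')^{-\kappa}\|g\|.
$$

(vi) *Asymptotics:* $n\to\infty$ and $I\wedge J\ge n^{1/3+\delta}$.

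**Remark 2 (Assumption 1).** Parts (ii) and (v) require the counterfactual probabilities to lie in the range spanned by all thresholds together. No overlap at a given threshold is needed. Part (v) says that no other scale makes the model additive at all thresholds, and it allows the problem to be polynomially ill-posed. Theorem 2 verifies it. Part (vi) permits $I$ to be almost as large as $J^2$. ∎

### 4.1. Asymptotic Distribution and Confidence Bands

**Theorem 1 (Unbiased Inference with Unknown Link).** *Let Assumption 1 hold, and let $\eta>0$ be sufficiently small, depending only on $\delta$ and $\kappa$. Conditional on the covariates and the effects:*

*(i) The $\sigma_k(y)$ are bounded away from zero, and*
$$
\max_{k,\ y\in\bar{\mathcal Y}}\big|\hat F_k(y)-F_k(y)-\mathbb E_n\varphi_{k,y,e}\big|=O_P(n^{-1/2-\delta}).
$$

*(ii) The probability that $F_k^-\le F_k\le F_k^+$ on $\mathcal Y_0$ for both $k$ converges to $1-\nu$. The bands for $Q_0$, $Q_1$ and $\Delta$ have asymptotic joint coverage at least $1-\nu$, simultaneously over $\tau$.*

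### 4.2. Parametric Rate

Theorem 1 allows $\sigma_k(y)$ to diverge with $K$, as it would for the value of a nonparametric regression function at a point. The next condition rules this out.

**Assumption 2 (Continuous Heterogeneity).** Given the covariates, $\alpha_i(y)=A_i(y,\xi_i)$ and $\gamma_j(y)=B_j(y,\zeta_j)$, where all $\xi_i$ and $\zeta_j$ are independent and uniform on $[0,1]$. Assumption 1, apart from (v), holds for every value of $(\xi,\zeta)$. Moreover, with $\mathcal M=h(\mathcal U)$:

(i) *Variation:* The first and second derivatives of $A_i$ and $B_j$ are bounded by $C$, and $|\partial_\xi A_i|\ge c$, $|\partial_\zeta B_j|\ge c$.

(ii) *No gaps:* Let $\mathcal R_e$ be the range of $\pi_e(y)$ as $(y,\xi_i,\zeta_j)$ varies. If $n^{-\delta}\le t\le c$ and $[s-2t,s+2t]\subseteq\mathcal M$, then $[s-t,s+t]\subseteq\mathcal R_e$ for a fraction at least $ct^\kappa$ of the pairs.

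(iii) *Interior counterfactuals:* For $y\in\mathcal Y_0$, each $\pi_e^k(y)$ is at distance at least $c$ from the ends of $\mathcal M$.

**Remark 3 (Assumption 2).** The functions $A_i$ and $B_j$ are unknown and may depend arbitrarily on the covariates. Part (i) asks only that each effect have a continuous component, which can be small. Part (ii) holds, for example, if the pairs fall into finitely many groups with nonvanishing shares and fixed ranges whose interiors cover the interior of $\mathcal M$. It also lets the coverage thin out at the ends of $\mathcal M$. ∎

**Theorem 2 (Root-$n$ Rate for the Link and the Quantile Effects).** *Let Assumption 2 hold. With probability approaching one, Assumption 1(v) holds, for possibly different constants, so that Theorem 1 applies. For sufficiently small $\eta$ and every compact interval $\mathcal U_0$ in the interior of $\mathcal U$,*
$$
\sup_{\mathcal U_0}|\hat h-h|+\sup_{\mathcal Y_0}|\hat\beta-\beta|+\sup_{\mathcal Y_0}|\hat F_k-F_k|+\sup_{\mathcal Y_0}(F_k^+-F_k^-)=O_P(n^{-1/2}).
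$$
*If also $F_k'\ge c$ on $\mathcal Y_0$ for both $k$, then the errors of $\hat F_k^{\leftarrow}$ and the widths of the bands for $Q_k$ and $\Delta$ are $O_P(n^{-1/2})$, uniformly in $\tau$.*

### 4.3. Efficiency

Let $\Theta^*$ consist of all $\theta=(g,u)$ with $g\in\mathcal G_K$ and $u:\mathcal Y\to\mathcal S$ Lipschitz. Define $T\theta$ on all of $\mathcal Y$, and let $\dot p=T\theta/h'(p)$. The score $\psi_e(\theta)$ of the ungrouped outcome is
$$
\frac{\dot p_e(y_-)}{p_e(y_-)}\ \text{ if }y_e\le y_-,\qquad \frac{\dot p_e'(y_e)}{p_e'(y_e)}\ \text{ if }y_-<y_e\le y_+,\qquad \frac{-\dot p_e(y_+)}{1-p_e(y_+)}\ \text{ if }y_e>y_+ .
$$
The information is $\mathcal I^*(\theta)=\mathbb E_n\mathrm E\,\psi_e(\theta)^2$. Call a sequence of directions *admissible* if $\mathcal I^*(\theta)=1$ and $|u_e|+|u_e'|\le n^{2/5}$ for all $e$. Let $\Pr_{n,t}$ be model (1) with parameters $(h,\pi)+t\theta/\sqrt n$ and unchanged conditional laws in the two tails. Let $F_k^t$ be its counterfactual distribution.

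**Theorem 3 (Efficiency).** *Under the conditions of Theorem 1, fix $k$ and a target $y_0\in\mathcal Y_0$, and write $\sigma=\sigma_k(y_0)$.*

*(i) For all admissible directions and bounded $t_n$, the statistic $\sqrt n(\hat F_k(y_0)-F_k^{t_n}(y_0))/\sigma$ converges in law to $N(0,1)$ under $\Pr_{n,t_n}$.*

*(ii) There is an admissible sequence such that, for every estimator $\check F$ and every bounded continuous even loss $\rho\ge0$ that is nondecreasing on $[0,\infty)$,*
$$
\sup_{M}\ \liminf_{n\to\infty}\ \sup_{|t|\le M}\mathrm E_{n,t}\,\rho\big(\sqrt n(\check F-F_k^t(y_0))/\sigma\big)\ \ge\ \mathrm E\,\rho(N(0,1)).
$$

By (i), the secant estimator attains the bound in (ii). Neither the grouping of outcomes nor the sample splitting has a first-order cost.

## 5. Conclusion

For continuous outcomes, the link of a two-way DR model can be learned from the data without giving up the parametric rate or simultaneous inference on quantile effects. The results have limits. They do not cover discrete outcomes, sparse tails, or links that change with the threshold. They use a very smooth link, and the pilot problem (2) is not convex. The choices of $m$ and $K$ are made for the proofs, and I have not studied finite-sample performance.

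## Appendix A. Proofs of Main Text Results

Let $r=(I\wedge J)^{-1/2}$. The relation $\lesssim$ hides a constant that does not depend on $n$ or $y_0$. Thus $n^{-1/2}\lesssim r^2$ and $I\vee J\lesssim r^2n$. Write $a\preceq b$ if $a\lesssim m^{C}b$ for an exponent that depends at most on $\kappa$, and not on $\eta$. This absorbs powers of $K$ and $\log n$. A term $O_*(b)$ has sup-norm $\preceq b$.

Only finitely many such exponents occur. Take $\eta$ so small that each factor $m^C$ is at most $n^{\min(\delta/2,\,1/50)}$, that $K\le n^\delta$, and that $K^{\kappa+4}=o(m^{1/2})$. Then $O_*(r)=O(n^{-1/7})$ and $O_*(r^3)=O(n^{-1/2-\delta})$.

An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-M})$ for every $M$. Such statements hold simultaneously over polynomially many indices, in particular over all targets in $\bar{\mathcal Y}$.

I use three facts from DeVore and Lorentz (1993).

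* **Markov and Chebyshev.** On the $K^{-2}$-neighborhood $\mathcal U'$ of $\mathcal U$, the $j$th derivative of $g\in\mathcal G_K$ is $\lesssim K^{2j}\|g\|$. A basis of $\mathcal G_K$ that is orthonormal in $L^2(\mathcal U)$ has sup-norms $\lesssim K$.
* **Jackson.** Extend $h$ smoothly to $[0,1]$ with $h'>0$. The error of best polynomial approximation decays faster than any power of $K$. So for large $n$ there is $h_K\in\mathrm{id}+\mathcal G_K$ within $n^{-2}$ of $h$ in $C^3[0,1]$.
* **Whitney.** On a bounded interval, let $\omega_2(G,t)$ be the supremum over $0<\lambda\le t$ of the $L^2$ norm of $\nabla^2_\lambda G=G(\cdot+2\lambda)-2G(\cdot+\lambda)+G$. The $L^2$ distance from $G$ to the affine functions is at most a constant times $\omega_2$ evaluated at the length of the interval. Also $\omega_2(G,Mt)\le(1+M)^2\omega_2(G,t)$.

### A.1. Technical Lemmas

Assumption 1 is in force in Lemmas 1–5. Let $P$ be the orthogonal projection onto $\mathcal S$. For $\theta\in\Theta$ put $\mathcal I(\theta)=\langle T\theta,\Omega T\theta\rangle$, $\|\theta\|_2=\|g\|+\|u\|_2$ and $\|\theta\|_\infty=\|g\|+\|u\|_\infty$. For a linear functional put $\|L\|=\sup|L(\theta)|/\|\theta\|_2$.

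**Lemma 1 (Properties of the design).**

*(i) Every $u\in\mathcal S$ has a representation with $|b|+\|a\|_2+\|d\|_2\lesssim\|u\|_2$, where the norms of $a$ and $d$ are root mean squares. Also $\|u\|_\infty\lesssim r\sqrt n\|u\|_2$. If the row means and column means of $z$, and $\mathbb E_nx_ez_e$, are at most $\mu$ in absolute value, then $\|Pz\|_\infty\lesssim\mu$.*

*(ii) $\|\Omega_e\|+\|\Omega_e^{-1}\|\preceq1$, $\ \|g\|\lesssim K^\kappa\mathcal I(\theta)^{1/2}$, and $\|\theta\|_2^2\preceq\mathcal I(\theta)\preceq\|\theta\|_2^2$.*

*(iii) W.h.p., $|\langle T\theta,(R^l-1)\Omega T\theta\rangle|\preceq r\,\mathcal I(\theta)$ for all $\theta$ and $l$.*

*(iv) W.h.p. the following holds for all positive definite $A_e$ with $\|A_e\|+\|A_e^{-1}\|\preceq1$. If $u\in\mathcal S^m$ satisfies $\langle v,R^lAu\rangle=\langle v,z\rangle$ for all $v\in\mathcal S^m$, then $\|u\|_\infty\preceq\|z\|_\infty$.*

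**Lemma 2 (Rate of the pilot).** *W.h.p., $\tilde p-p$, $\tilde p^k-p^k$, $\tilde H-H$ and $\tilde\Omega-\Omega$ are $O_*(r)$.*

Let $\mathcal F_l$ be generated by the fold assignment and the outcomes in folds $0,\dots,l$. For $l\ge1$, let $\Pi_lz$ be the element $\theta\in\Theta$ with $\langle\tilde T\theta',R^l\tilde\Omega(\tilde T\theta-z)\rangle=0$ for all $\theta'\in\Theta$. The operator $\Pi_l$ is $\mathcal F_0$-measurable. Put $w_L=\Omega T\theta_L$.

**Lemma 3 (Properties of $\Pi_l$).** *W.h.p. $\Pi_l$ is well defined and:*

*(i) $\|\Pi_lz\|_2\preceq\|z\|_2$ and $\|\Pi_lz\|_\infty\preceq\|z\|_\infty$ for all $z$.*

*(ii) Let $\|L\|\lesssim1$. Then $\|w_L\|_2\preceq1$ and $\|\theta_L\|_\infty+\|w_L\|_\infty\preceq r\sqrt n$. If $\|\tilde L-L\|\preceq r$, then $\tilde L(\Pi_lz)=\langle\tilde w,z\rangle$ with $\|\tilde w-R^lw_L\|_2\preceq r$.*

*(iii) Let the array $A$ and the functional $L$ be $\mathcal F_{l-1}$-measurable, and let $(g,u)=\Pi_l(A\varepsilon)$. Then*
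$$
|L(g,u)|\preceq n^{-1/2}\|L\|\,\|A\|_\infty,\qquad \|g\|\preceq n^{-1/2}\|A\|_\infty,\qquad\|u\|_\infty\preceq r\|A\|_\infty .
$$

**Lemma 4 (Expansion of the secant steps).** *Let $\theta_l=(h_l-h_K,\pi_l-\pi)$, and let $L$ be nonrandom with $\|L\|\lesssim1$. W.h.p. Algorithm 1 is well defined, and*
$$
L(\theta_3)=\mathbb E_nR_e^3\varphi_{L,e}+O_*(r^3),\qquad \mathbb E_np^{(3),k}-F_k(y_0)=L_{k,y_0}(\theta_3)+O_*(r^3).
$$

For random arrays write $\|\varphi\|_{\mathrm E}^2=\mathbb E_n\mathrm E\varphi_e^2$. A functional on $\Theta$ acts on $\Theta^*$ by restricting $u$ to the grid. Put $\|L\|_*=\sup\{|L(\theta)|:\theta\in\Theta^*,\ \mathcal I^*(\theta)\le1\}$. The $H^1$ norm of a function on $\mathcal Y$ is the $L^2$ norm of the function and its derivative.

**Lemma 5 (Grouping loses no information).** *For $\theta\in\Theta^*$,*
$$
\mathcal I^*(\theta)\asymp\mathbb E_n\|(T\theta)_e\|_{H^1}^2,\qquad \mathbb E_n\mathrm E[\varphi_{L,e}\psi_e(\theta)]=L(\theta).
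$$
*If $\theta_L$ is extended to $\mathcal Y$ by linear interpolation, then $\|\psi(\theta_L)-\varphi_L\|_{\mathrm E}\le m^{-1/2}\sigma_L$ for large $n$. Consequently $\|L\|_*\le\sigma_L\le(1+o(1))\|L\|_*$. Moreover, even if $L$ and $L'$ use different grids,*
$$
\|\varphi_L-\varphi_{L'}\|_{\mathrm E}\le\|L-L'\|_*+m^{-1/2}(\sigma_L+\sigma_{L'}).
$$

The last lemma is the source of the parametric rate. The constants in its second part do not depend on $K$.

**Lemma 6 (Information about the link).** *Under Assumption 2, the following hold w.h.p. over $(\xi,\zeta)$.*

*(i) Assumption 1(v) holds with $\kappa+8$ in place of $\kappa$ and with smaller $c$ and $\delta$.*

*(ii) Let $\mathcal M_0$ be a compact interval in the interior of $\mathcal M$. For all $\theta\in\Theta^*$ with $\mathcal I^*(\theta)\le1$, the function $G=g\circ\Lambda$ satisfies*
$$
|G(s)|\lesssim1,\qquad|G(s)-G(s')|\lesssim|s-s'|^{1/2}+n^{-1/7},\qquad s,s'\in\mathcal M_0 .
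$$

### A.2. Proof of Main Text Theorems

**Proof of Proposition 1.** Let $I=J$ with no missing pairs, $\mathcal Y=[-3,3]$ and $\mathcal Y_0=[-1,1]$. Let $z_i=1\{i\text{ is even}\}$, $x_{ij}=z_iz_j$ and $x^k_{ij}=k$. Take
$$
\pi_{ij}(y)=x_{ij}+(y+\xi_i-z_i)+(\zeta_j-z_j).
$$
The first link is logistic. The second adds to it a small, nonzero, nonnegative smooth function $\chi$ supported in $(2,3)$. The ranges $\mathcal R_e$ are $[-3,5]$ or $[-4,4]$, and the counterfactual indexes lie in $[-3,4]$. So Assumption 2 holds for both links, after an affine normalization.

Since $\pi_e(0)\le2$, the variables $(\xi,\zeta)$ and the indicators $1\{y_e\le0\}$ have the same joint law in the two models. For $i$ and $j$ odd, however, $\pi^1_{ij}(0)=1+\xi_i+\zeta_j$, while $\pi_e^1(0)\le2$ for all other pairs. The difference between the two values of $F_1(0)$ therefore converges in probability to $\frac14\mathrm E\chi(1+\xi_1+\zeta_1)>0$. ∎

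**Proof of Theorem 1.** *Part 1: Expansion.* Each fold is last in exactly one ordering, so the four versions of $R_e^3$ average to one. Since $\|L_{k,y}\|\lesssim1$, Lemma 4 gives the expansion. The direction $g=0$, $u\equiv1$ has $\mathcal I^*\lesssim1$ and $L_{k,y}\gtrsim1$. Hence $\sigma_k(y)\gtrsim1$ by Lemma 5.

*Part 2: Coverage.* I use three results on the maximum absolute coordinate of a vector of dimension $2n$ with unit variances.

* If the vector is $n^{-1/2}$ times a sum of $n$ independent centered vectors with coordinates bounded by $B$, its Kolmogorov distance to the Gaussian analogue is $\lesssim(B^2\log^7n/n)^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
* The Gaussian maximum falls in an interval of length $t$ with probability $\lesssim t\sqrt{\log n}$ (ibid., Lemma A.1).
* If two covariance matrices differ entrywise by $O(n^{-c})$, the Kolmogorov distance between the Gaussian maxima tends to zero (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).

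By Lemma 3(ii), $|\varphi_{k,y,e}|\preceq r\sqrt n$, so the first result applies to $\sqrt n\,\mathbb E_n\varphi_{k,y,e}/\sigma_k(y)$. Lemma 2 gives $\|\tilde L_{k,y}-L_{k,y}\|\preceq r$, and then Lemma 3(ii) gives $\|\hat\varphi_{k,y}-\varphi_{k,y}\|_2\preceq r$. A product of two influence functions is $\preceq r^2n$, and so is its average second moment. By Bernstein's inequality, its sample mean is within $O_*(r)$ of its expectation. Thus all bootstrap variances and covariances are correct up to $O_*(r)$.

The remainder in Part 1, the estimation of $\sigma_k$, and the passage from $\bar{\mathcal Y}$ to $\mathcal Y_0$ each change the maximal $t$-statistic by a negative power of $n$. For the last of these, note that $F_k$ is Lipschitz. By the second result these changes are negligible. The maximal $t$-statistic and its bootstrap version are therefore both close, in Kolmogorov distance, to the same Gaussian maximum, whose distribution is continuous. This gives coverage tending to $1-\nu$. The claims on quantiles follow because $f\mapsto f^{\leftarrow}$ reverses order. ∎

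**Proof of Theorem 2.** Condition on $(\xi,\zeta)$ in the event of Lemma 6. Part (i) of that lemma is the first claim.

Let $\mathcal I^*(\theta)\le1$. For $y\in\mathcal Y_0$, the indexes $\pi_e(y)$ stay away from the ends of $\mathcal M$, because $\pi_e'\ge c$. Since $u=T\theta+G(\pi)$, Lemmas 5 and 6 give
$$
\|u(y)\|_2\lesssim1,\qquad\|u(y)-u(y')\|_2\lesssim|y-y'|^{1/2}+n^{-1/7}.
$$
Consider three families of functionals $L_t$: the values $g(t)$ for $t\in\mathcal U_0$; a component of $b(u(t))$ for $t\in\bar{\mathcal Y}$; and
$$
L_{k,t}(\theta)=\mathbb E_n\big[\Lambda'(\pi^k(t))\{u^k(t)-G(\pi^k(t))\}\big],\qquad t\in\bar{\mathcal Y}.
$$
In the first family, restrict $t$ to $n$ equidistant points. This costs $O_*(1/n)$, by the bound on derivatives of polynomials. By Lemma 1(i) and Assumption 2(iii), each family has $\|L_t\|_*\lesssim1$ and $\|L_t-L_{t'}\|_*\lesssim|t-t'|^{1/2}+n^{-1/7}$.

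By Lemma 4, the estimation errors multiplied by $\sqrt n$ equal $X_t=\sqrt n\,\mathbb E_n\varphi_{L_t,e}$, up to a uniform $o_P(1)$. By Lemma 5, $X_t$ has bounded variance, and its increments have standard deviation $\lesssim|t-t'|^{1/2}+m^{-1/2}$. Its summands are $O(n^{-1/7})$.

Now chain over $O(\log n)$ dyadic levels. At level $j$ there are $O(2^j)$ increments. By Bernstein's inequality their expected maximum is
$$
\lesssim(2^{-j/2}+m^{-1/2})\sqrt j+n^{-1/7}j .
$$
The sum over levels is bounded, so $\mathrm E\max_t|X_t|\lesssim1$. The same argument applies to the Gaussian analogue, and hence $\hat t=O_P(1)$. Also $\max_y\hat\sigma_k(y)=O_P(1)$. Since $\beta$ and $F_k$ are Lipschitz, this proves the display. If $F_k'\ge c$, then $\sup|f^{\leftarrow}-F_k^{\leftarrow}|\le\sup|f-F_k|/c$ for every $f$, which proves the last claim. ∎

**Proof of Theorem 3.** Take an admissible direction. Assumption 1(v) and Lemma 5 give $\|g\|\preceq1$ and $\mathbb E_n\|u_e\|^2_{H^1}\preceq1$. The perturbed probabilities $p^t$ are within $O_*(n^{-1/10})$ of $p$, so they lie in $\mathcal U'$. On $\mathcal Y$ the likelihood ratio of one observation is
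$$
\Big(1+\frac{t\,u_e'}{\sqrt n\,\pi_e'}\Big)\frac{h'(p_e)}{(h'+tg'/\sqrt n)(p_e^t)}=1+\frac{t\,\psi_e(\theta)}{\sqrt n}+\varrho_e .
$$
Taylor's formula gives $|\varrho_e|\preceq n^{-3/5}(1+\sup|u_e|+|u_e'|)$. The same expansion holds in the two tails. Hence $\sum_e\mathrm E\varrho_e^2\to0$. Also $\mathrm E\varrho_e=0$, and the ratios tend to one uniformly. Expanding the logarithm shows that the log-likelihood ratio is
$$
t\sqrt n\,\mathbb E_n\psi_e(\theta)-t^2/2+o_P(1),
$$
and $\sqrt n\,\mathbb E_n\psi_e(\theta)$ is asymptotically standard normal by Lindeberg's theorem. A second Taylor expansion gives
$$
F_k^t(y_0)-F_k(y_0)=tL(\theta)/\sqrt n+O_*(1/n),\qquad L=L_{k,y_0}.
$$

By Lemma 5, the covariance of $\sqrt n\,\mathbb E_n\varphi_{L,e}/\sigma$ and $\sqrt n\,\mathbb E_n\psi_e(\theta)$ is $L(\theta)/\sigma$. Part (i) follows from Lemma 4 and Le Cam's third lemma, along subsequences on which this covariance and $t_n$ converge.

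For (ii), take $\theta=\theta_L/\mathcal I^*(\theta_L)^{1/2}$. It is admissible by Lemma 3(ii), because $r\sqrt n\le n^{1/3}$ and $\sigma\gtrsim1$. Since $L(\theta_L)=\sigma^2$, Lemma 5 gives $L(\theta)/\sigma\to1$. The family $\Pr_{n,t}$ is thus locally asymptotically normal with unit information, and the rescaled target converges to $t$. The Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk below by $\mathrm E\rho(N(0,1))$. ∎

## Supplementary Appendix

**Proof of Lemma 1.** (i) Assumption 1(iv) gives $|b|\lesssim\|u\|_2$, and so $\|u-x^\top b\|_2\lesssim\|u\|_2$. Choose $\sum_jd_j=0$. The mean square of $a_i+d_j$ over the full array is $\|a\|_2^2+\|d\|_2^2$, and the missing pairs account for a fraction $O(r^2)$ of it. This proves the first bound. The second follows from $I\vee J\lesssim r^2n$.

For $u=Pz$ we have $\|u\|_2^2=\langle u,z\rangle\lesssim\mu\|u\|_2$. The row means of $u$ and $z$ agree, so $|a_i|\lesssim\mu+|b|+\|d\|_2\lesssim\mu$. Columns are treated in the same way.

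(ii) The grid cuts the real line into cells of probability $\gtrsim1/m$. The variable $v^\top Z_e$ takes values that differ by $v(y)$ on the two cells adjacent to $y$. Hence $|v|^2/m^2\lesssim v^\top\Sigma_ev\le m|v|^2$, which bounds $\Omega_e$ and its inverse.

The diagonal of $\Omega_e^{-1}$ is bounded, so $v^\top\Omega_ev\gtrsim\max_yv(y)^2$. Therefore $\operatorname{dist}(g(p(y)),\mathcal S)\lesssim\mathcal I(\theta)^{1/2}$ on the grid. Between grid points this distance changes by at most $CK^2\|g\|/m=o(K^{-\kappa})\|g\|$. Assumption 1(v) now bounds $\|g\|$, and $u=T\theta+g(p)$ bounds $\|u\|_2$.

(iii) In a basis that is orthonormal for $\mathcal I$, the form has matrix $\sum_e(R_e^l-1)X_e$. The $X_e$ are positive semidefinite and sum to the identity. By (i) and (ii), $\|X_e\|\preceq r^2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) says that independent centered symmetric matrices of dimension $D$ and norm at most $B$, with total variance of norm $V$, have a sum of norm above $t$ with probability at most $2D\exp\{-t^2/(2V+2Bt/3)\}$. Here $B,V\preceq r^2$ and $D$ is polynomial in $n$, which gives the claim.

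(iv) Take $v=u$ and use (iii) with $g=0$. This gives $\|u\|_2\preceq\|z\|_\infty$. Represent $u_{ij}=b^\top x_{ij}+a_i+d_j$ as in (i), where now $a_i,d_j\in\mathbb R^m$. Testing against row indicators gives
$$
\Big(\sum_jR^l_{ij}A_{ij}\Big)a_i=\sum_jz_{ij}-\sum_jR^l_{ij}A_{ij}(b^\top x_{ij}+d_j).
$$
W.h.p. every row has at least $J/8$ pairs in each fold, so the inverse of the matrix on the left has norm $\preceq1/J$. The right side is $\preceq J\|z\|_\infty$. Columns are treated in the same way. ∎

**Proof of Lemma 2.** Let $(\tilde h,\bar u)$ minimize (2), and put $\bar p=\tilde h^{-1}(\bar u)$. Sums in this paragraph run over fold 0. Comparison with the feasible point $(h_K,\pi)$ gives
$$
\sum|\bar p_e-p_e|^2\le2\sum\varepsilon_e^\top(\bar p_e-p_e)+O(1).
$$
The parameters in (2) range over a polynomially bounded set of dimension $\preceq I+J$, and $f^{-1}(u)$ is $m$-Lipschitz in them. The fitted arrays thus have an $n^{-2}$-net in sup-norm whose log-cardinality is $\preceq I+J$. By Hoeffding's inequality, w.h.p. every element $\phi$ of the net satisfies
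$$
\Big|\sum\varepsilon_e^\top(\phi_e-p_e)\Big|\preceq(I+J)^{1/2}\Big(\sum|\phi_e-p_e|^2\Big)^{1/2}.
$$
Hence $\mathbb E_nR^0_e|\bar p_e-p_e|^2\preceq r^2$. For $\theta=(\tilde h-h_K,\bar u-\pi)$ we have $T\theta=\tilde h(\bar p)-\tilde h(p)+O_*(n^{-2})$. Lemma 1(ii)–(iii) then gives $\|\tilde h-h_K\|\preceq r$.

Equation (3) is the first-order condition of a problem that is strongly convex by Lemma 1(iii), so it has a unique solution. Write $\tilde h^{-1}(\tilde\pi)-\tilde h^{-1}(\pi)=A(\tilde\pi-\pi)$, where each $A_e$ is diagonal with entries in $[1/m,m]$. For all $v\in\mathcal S^m$,
$$
\langle v,R^0A(\tilde\pi-\pi)\rangle=\langle v,\ P(R^0\varepsilon)+R^0(p-\tilde h^{-1}(\pi))\rangle .
$$
The second array on the right is $O_*(r)$ by the bound on $\tilde h$. The first is $O_*(r)$ by Hoeffding's inequality, because the rows of $P$ have squared length $P_{ee}\lesssim r^2$ by Lemma 1(i). Lemma 1(iv) gives $\tilde\pi-\pi=O_*(r)$. The claims follow from this, the bounds on derivatives of polynomials, and Lemma 1(i)–(ii). ∎

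**Proof of Lemma 3.** Let $\tilde{\mathcal I}(\theta)=\langle\tilde T\theta,R^l\tilde\Omega\tilde T\theta\rangle$. Lemma 2 gives $\|(\tilde T-T)\theta\|_\infty\preceq r\|g\|$. Together with Lemma 1(ii)–(iii), this gives $|\tilde{\mathcal I}-\mathcal I|\preceq r\mathcal I$. So $\Pi_l$ is well defined.

(i) For $\theta=\Pi_lz$ we have $\|\theta\|_2^2\preceq\tilde{\mathcal I}(\theta)\preceq\|\theta\|_2\|z\|_2$. For the sup-norm, apply Lemma 1(iv) with $A=\tilde\Omega$ and right side $R^l\tilde\Omega(z+g(\tilde p))$.

(ii) From $\mathcal I(\theta_L)=L(\theta_L)$ we get $\|\theta_L\|_2\preceq1$, and Lemma 1(i) gives the sup-norm bounds. Let $\tilde\theta$ represent $\tilde L$ in the form $\tilde{\mathcal I}$. Then $\tilde w=R^l\tilde\Omega\tilde T\tilde\theta$. Both the forms and the functionals differ by $O_*(r)$, so $\|\tilde\theta-\theta_L\|_2\preceq r$. The claim follows.

(iii) By (i), $L(\Pi_lz)=\langle w,z\rangle$ for an $\mathcal F_{l-1}$-measurable $w$ that vanishes outside fold $l$ and has $\|w\|_2\preceq\|L\|$. Given $\mathcal F_{l-1}$, the $\varepsilon_e$ in fold $l$ are independent and centered. Hoeffding's inequality gives the first bound. Apply it to the values of $g$ on a polynomially fine net of $\mathcal U$, which are functionals of norm at most one. Apply it also to the entries of $u$, which are functionals of norm $\lesssim r\sqrt n$. ∎

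**Proof of Lemma 4.** Define
$$
D_l=p^{(l)}-p,\qquad \theta_l^\circ=\Pi_l(H\varepsilon),\qquad N_l=T\theta_l^\circ/h'(p).
$$
Define $D_l^k$ and $N_l^k$ in the same way from $p^k$ and $T^k$. By Lemma 3(iii), $N_l$ and $N_l^k$ are $O_*(r)$. I argue by induction on $l$, assuming that $D_{l-1}$, $D_{l-2}$ and their counterfactual versions are $O_*(r)$. Lemma 2 starts the induction.

*Step 1: The linear system.* With $\theta_l=(g,u)$, equation (4) is equivalent to
$$
\theta_l=\Pi_lz_l+\Pi_l\{V_lg-g(\tilde p)\},\qquad z_l=V_lh_K-\pi .
$$
By (5), $V_lg-g(\tilde p)=g[a,b]\varepsilon+O_*(r\|g\|)$. Apply Lemma 3(iii) to an orthonormal basis of $\mathcal G_K$, and Lemma 3(i) to the remainder. This gives $\|\Pi_l\{V_lg-g(\tilde p)\}\|_\infty\preceq r\|g\|$ for all $g$ simultaneously. The equation is therefore a contraction and has a unique solution.

Again by (5),
$$
z_l=H\varepsilon+\{h_K[a,b]-h'(p)\}\varepsilon-\tfrac12h''(p)D_{l-1}D_{l-2}+O_*(r^3).\tag{S.1}
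$$
The term in braces is $\mathcal F_{l-1}$-measurable and $O_*(r)$. By Lemma 3, the polynomial component of $\Pi_lz_l$ is $\preceq n^{-1/2}+r^2\lesssim r^2$. It follows that
$$
\|g\|\preceq r^2,\qquad\theta_l=\Pi_lz_l+O_*(r^3),\qquad\theta_l=\theta_l^\circ+O_*(r^2).\tag{S.2}
$$

*Step 2: The update.* Newton's formula for $h_l$ and the definition of $p^{(l)}$ give
$$
h_l[a,b]\,D_l=\pi_l-h_l(p)+h_l[a,b,p]\,D_{l-1}D_{l-2}.
$$
Here $\pi_l-h_l(p)=T\theta_l+O_*(n^{-2})$. By (S.2), $h_l-h$ is $O_*(r^2)$ in $C^3(\mathcal U')$. Therefore
$$
h_l[a,b]=h'(p)+\tfrac12h''(p)(D_{l-1}+D_{l-2})+O_*(r^2),\qquad h_l[a,b,p]=\tfrac12h''(p)+O_*(r).
$$
Hence $D_l=O_*(r)$ and
$$
D_l=\frac{T\theta_l}{h'(p)}+\frac{h''(p)}{2h'(p)}\big(D_{l-1}D_{l-2}-D_lD_{l-1}-D_lD_{l-2}\big)+O_*(r^3).\tag{S.3}
$$
The same holds with superscripts $k$. This closes the induction. By (S.2), it also shows that $D_l=N_l+O_*(r^2)$ and $D^k_l=N^k_l+O_*(r^2)$.

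*Step 3: Products of errors.* Let $1\le l'<l\le3$, and let $w$ be $\mathcal F_0$-measurable with $\|w\|_2\preceq1$. The functional $\theta\mapsto\langle wN_{l'}/h'(p),T\theta\rangle$ is $\mathcal F_{l-1}$-measurable and has norm $\preceq r$. Evaluate it at $\theta_l^\circ$. Lemma 3(iii) gives $|\langle w,N_{l'}N_l\rangle|\preceq rn^{-1/2}\lesssim r^3$. Thus
$$
\langle w,D_{l'}D_l\rangle=O_*(r^3),\tag{S.4}
$$
and likewise with superscripts $k$.

*Step 4: Conclusion.* Average the counterfactual version of (S.3) at $l=3$ and apply (S.4). This gives the second claim of the lemma.

For the first claim, (S.2) and Lemma 3(ii) give $L(\theta_3)=\langle\tilde w,z_3\rangle+O_*(r^3)$. Insert (S.1). Its second term contributes $O_*(rn^{-1/2})$ by Lemma 3(iii), and its third contributes $O_*(r^3)$ by (S.4). Finally, $\tilde w-R^3w_L$ is $\mathcal F_0$-measurable and vanishes outside fold 3. So $\langle\tilde w-R^3w_L,H\varepsilon\rangle=O_*(rn^{-1/2})$ by Hoeffding's inequality. ∎

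**Proof of Lemma 5.** The densities $p_e'$ and the tail probabilities are bounded above and away from zero. So $\mathrm E\psi_e^2\asymp\|\dot p_e\|^2_{H^1}\asymp\|(T\theta)_e\|_{H^1}^2$. Integration gives $\mathrm E\psi_e=0$ and $\mathrm E[\psi_e\varepsilon_e]=\dot p_e$ on the grid. Hence $\mathbb E_n\mathrm E[\varphi_{L,e}\psi_e]=\langle w_L,T\theta\rangle=L(\theta)$.

Now take $\theta=\theta_L$ and abbreviate $T_e=(T\theta)_e$. Then $\varphi_{L,e}=\dot p_e^\top\Sigma_e^{-1}\varepsilon_e$. This is the linear projection of $\psi_e$ on $Z_e$, which equals its conditional mean given the cell of $y_e$. The score is constant on each tail. On $\mathcal Y$ it equals
$$
\psi_e=\frac{T_e'}{\pi_e'}-T_e\frac{h''(p_e)}{h'(p_e)^2},\qquad T_e'=u_e'-g'(p_e)p_e' .
$$
On a cell $u_e'$ is constant, so $T_e'$ oscillates by at most $CK^4\|g\|/m$. The oscillation of $\psi_e$ is then at most $C/m$ times the sum of $K^4\|g\|$ and the root mean squares of $T_e$ and $T_e'$ on that cell. Summing over cells and pairs gives
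$$
\|\psi-\varphi_L\|_{\mathrm E}\lesssim m^{-1}\big(\mathcal I^*(\theta)^{1/2}+K^4\|g\|\big).
$$
We have $\mathcal I^*(\theta)^{1/2}\le\sigma_L+\|\psi-\varphi_L\|_{\mathrm E}$. Since $\mathcal I(\theta_L)=\sigma_L^2$, Lemma 1(ii) gives $\|g\|\lesssim K^\kappa\sigma_L$. The stated bound follows.

Thus $\varphi_L$ is within $m^{-1/2}\sigma_L$ of the closed space of scores. Its projection on that space represents $L$ and has norm $\|L\|_*$. The remaining claims follow from the triangle inequality, applied to $\varphi_L$ and to $\varphi_L-\varphi_{L'}$. ∎

**Proof of Lemma 6.** In this proof expectations are over $(\xi,\zeta)$. Let $\mathcal M_t$ be $\mathcal M$ with length $t$ removed at each end. The *window* $W_e(y)$ is the range of $\pi_e(y)$ over $(\xi_i,\zeta_j)$. Each of $\alpha_i(y)$ and $\gamma_j(y)$ has a density bounded above and away from zero on an interval of length at least $c$. For $G=g\circ\Lambda$ define
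$$
\iota_e(y)^2=\inf_{f_1,f_2}\mathrm E\{G(\pi_e(y))-f_1(\xi_i)-f_2(\zeta_j)\}^2,\qquad\mathcal A=\int_{\mathcal Y}\mathbb E_n\,\iota_e(y)^2\,dy .
$$

*Step 1: A nearly additive transformation is nearly affine.* Let $n^{-\delta}\le t\le c$ and $s\in\mathcal M_{2t}$. Call $e$ *good* if $[s-t,s+t]\subseteq\mathcal R_e$. The windows have length at least $2t$, and their ends are increasing and Lipschitz in $y$. So for a good pair some window contains $[s-t,s+t]$. Hence there is an interval $\mathcal Y_e$ of thresholds on which $W_e(y)\supseteq[s-t/2,s+t/2]$. It can be chosen with length $\gtrsim t$ and at distance $\gtrsim t$ from the ends of $\mathcal Y$.

For $y\in\mathcal Y_e$, the support of $(\alpha_i(y),\gamma_j(y))$ contains a square on which $\pi_e(y)=s-t/2+v_1+v_2$ with $v_1,v_2\in[0,t/2]$. Take a difference of step $\lambda\le t/8$ in $v_1$ and another in $v_2$. This removes $f_1$ and $f_2$ and leaves $\nabla_\lambda^2G$. Integrate its square over $v_1,v_2\in[0,3t/8]$. Each value of $v_1+v_2$ in $[3t/8,5t/8]$ receives weight at least $t/8$, so
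$$
\int_{s-t/8}^{s+t/8}(\nabla_\lambda^2G)^2\lesssim t^{-1}\iota_e(y)^2 .
$$
Average over the good $(e,y)$, which have measure $\gtrsim t^{\kappa+1}$, and cover $\mathcal M_{2t}$ with $O(1/t)$ values of $s$. This gives $\omega_2(G,t/8)^2\lesssim t^{-\kappa-3}\mathcal A$ on $\mathcal M_{2t}$. By Whitney's inequality there is an affine function $\ell$ with
$$
\|G-\ell\|^2_{L^2(\mathcal M_{2t})}\lesssim t^{-\kappa-7}\mathcal A.\tag{S.5}
$$

*Step 2: Passing to the sample.* In Steps 2 and 3, $K$ is any degree up to $n^\delta$. Let $\Gamma(g,b,y)$ be the average of $(z_{ij}-z_{ij'}-z_{i'j}+z_{i'j'})^2$ for $z=G(\pi(y))-x^\top b$. The average runs over $i\ne i'$ and $j\ne j'$ with all four pairs observed. Conditioning on $(\xi_{i'},\zeta_{j'})$ shows that $\mathrm E\Gamma\gtrsim\mathbb E_n\iota_e(y)^2$ for every fixed $b$. At $b=b(PG(\pi(y)))$ we have $|b|\lesssim\|g\|$ and $\Gamma\lesssim\operatorname{dist}(G(\pi(y)),\mathcal S)^2$.

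When $\|g\|+|b|\le1$, changing one $\xi_i$ or one $\zeta_j$ changes $\Gamma$ by $O(1/I)$ or $O(1/J)$. The bounded differences inequality gives $|\Gamma-\mathrm E\Gamma|\lesssim r\log n$ w.h.p. Now $\Gamma$ is a quadratic form in $(g,b)$. Applying the bound to its entries in an orthonormal basis, on a fine net of thresholds, makes it uniform at the cost of a power of $K$. Hence w.h.p., for all such $K$ and all $g\in\mathcal G_K$,
$$
\mathcal A\lesssim\sup_y\operatorname{dist}(g(p(y)),\mathcal S)^2+K^Cr\log n\,\|g\|^2.\tag{S.6}
$$

*Step 3: The rank condition.* Let $\|g\|=1$, so that $G$ has Lipschitz constant $\lesssim K^2$. Take $t=\epsilon K^{-2}$ for a small constant $\epsilon$. Averaging $G-\ell$ over $[s-t,s+t]$ and using (S.5) gives
$$
|G(s)-\ell(s)|\lesssim\epsilon+(t^{-\kappa-8}\mathcal A)^{1/2},\qquad s\in\mathcal M_{3t}.
$$
The normalization gives $G(q_0)=G(q_1)=0$. So the same bound holds for $\ell$, then for $G$ on $\mathcal M_{3t}$, and then, by the Lipschitz property, for $G$ on $\mathcal M$. Since $\sup_{\mathcal M}|G|=1$, a small enough $\epsilon$ forces $\mathcal A\gtrsim K^{-2\kappa-16}$. If $K$ is at most a small power of $n$, then $t\ge n^{-\delta}$ and the last term of (S.6) is negligible. This proves (i).

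*Step 4: The pointwise bound.* Return to $K=\lceil n^{\eta^2}\rceil$ and let $\mathcal I^*(\theta)\le1$. The norm equivalence in Lemma 5 gives $\sup_y\|T\theta(y)\|_2\lesssim1$. By (i), $\|g\|\preceq1$, and then (S.6) gives $\mathcal A\lesssim1$.

Enlarge $\mathcal M_0$ to contain $q_0$ and $q_1$, and fix $t$ with $\mathcal M_0\subseteq\mathcal M_{2t}$. Constants may now depend on $t$. All intervals $\mathcal Y_e$ lie in one compact interval $\mathcal Y_1$ in the interior of $\mathcal Y$. Since $\pi'_e\ge c$, all windows at thresholds in $\mathcal Y_1$ lie in $\mathcal M_{2t'}$ for a fixed $t'>0$. By (S.5) there is an affine $\ell$ such that $\bar G=G-\ell$ is bounded in $L^2(\mathcal M_{2t'})$. Its sup-norm on $\mathcal M$ is $\preceq1$.

Let $T^\perp=T\theta-PT\theta$. Because $u(y)$ and $\ell(\pi(y))$ belong to $\mathcal S$,
$$
\bar G(\pi_e(y))=\big(P\bar G(\pi(y))\big)_e-T_e^\perp(y).\tag{S.7}
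$$
The projection $P$ does not depend on $y$, so $\mathbb E_n\|T_e^\perp\|_{H^1}^2\lesssim1$.

Fix $y\in\mathcal Y_1$. Given $\xi_i$, the means over row $i$ of $\bar G(\pi_e(y))$ and $x_e\bar G(\pi_e(y))$ are averages of independent terms. They are within $O_*(r)$ of their conditional expectations, uniformly in $(g,\ell,y)$, by the basis and net argument of Step 2. These expectations are $\lesssim\|\bar G\|_{L^1(\mathcal M_{2t'})}\lesssim1$, because the densities are bounded. The same holds for columns. By Lemma 1(i), the first term on the right of (S.7) is bounded, uniformly in $e$ and $y\in\mathcal Y_1$.

Fix $s\in\mathcal M_0$ and a small constant $\epsilon$. For a good pair, with probability $\gtrsim1$ the index at the midpoint of $\mathcal Y_e$ is within $\epsilon$ of $s$. Since $\pi_e'\ge c$, the index then takes every value in $[s-\epsilon,s+\epsilon]$ on $\mathcal Y_e$. By bounded differences, w.h.p. this happens for a fraction $\gtrsim1$ of all pairs. One of these pairs must have $\|T_e^\perp\|_{H^1}\lesssim1$, and hence $\sup|T_e^\perp|\lesssim1$. Applying (S.7) to that pair bounds $\bar G$ on $[s-\epsilon,s+\epsilon]$.

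Finitely many such intervals cover $\mathcal M_0$. Since $G(q_0)=G(q_1)=0$, the function $\ell$ is bounded, and so $|G|\lesssim1$ on $\mathcal M_0$.

*Step 5: The modulus of continuity.* The interval $\mathcal M_0$ was arbitrary, so also $|G|\lesssim1$ on $\mathcal M_{2t'}$. Identity (S.7) holds with $G$ in place of $\bar G$. By Assumption 2(i), the laws of $\pi_e(y)$ and $\pi_e(y')$, given $\xi_i$ or given $\zeta_j$, differ by $O(|y-y'|)$ in total variation. The row and column argument of Step 4 therefore gives
$$
\|PG(\pi(y))-PG(\pi(y'))\|_\infty\lesssim|y-y'|+n^{-1/7},\qquad y,y'\in\mathcal Y_1 .
$$
For the pair selected in Step 4, $|T_e^\perp(y)-T_e^\perp(y')|\lesssim|y-y'|^{1/2}$ and $|y-y'|\lesssim|\pi_e(y)-\pi_e(y')|$. This proves the stated modulus on each of the finitely many intervals, and hence on $\mathcal M_0$. ∎
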